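# Age Caps and State Complexity for Age-of-Information Scheduling over Source-Specific Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $M\ge2$ sources, each with its own unreliable channel. When the service rates lie in $[p,P]\subset(0,1)$ and have variation at most $V_T$, Wang, Zhang, Cheng, and Zhao obtain Age-of-Information (AoI) regret $\widetilde O(V_T^{1/3}T^{2/3})$ by capping ages at $Q$ and planning over $Q^M$ states. We determine how far this planning model can shrink. Fix constant rates that are not all equal, with minimum $\nu_*$. The best $N$-state controller exceeds the optimal average AoI by $\exp(-\Theta(N^{1/M}))$, whereas $M$ states suffice for exact optimality under equal rates. The best rule based on capped ages exceeds it by $(1-\nu_*)^{Q+o(Q)}$. Hence, for fixed $M$ and $\beta>0$, a scheduler whose regret and expected number of plans are $O(T^{1-\beta})$ needs $\Omega((\log T)^M)$ states, even if it knows the rates. For $V_T=\Theta(T^\alpha)$ and fixed $M$, the algorithm of Wang et al. has a sharp cap threshold at $\frac{(1-\alpha)\log T}{3\log(1/(1-p))}$. We also show that a cap of $O(M^2p^{-4}+p^{-1}\log T)$ suffices for that algorithm, in place of one exponential in $M$.

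## I. Introduction

A monitor that collects updates from several sensors needs all of them to be recent. AoI measures this requirement by the age of the newest update received from each sensor [2]. If the sensors have different link qualities, minimizing AoI is a Markov decision process (MDP) whose state is the vector of ages.

This state space is infinite, and the usual remedy is to cap every age at some level $Q$. Wang et al. [1] use such a cap to learn under drifting channels. Their guarantee for the coupled model, in which each source is tied to one channel, uses
$$Q=\Theta\big(M^6p^{-2M}+Mp^{-M}\log T\big),$$
although their three-source experiment works well with $Q=32$. The planner has $Q^M$ states, so the cap determines its size.

We ask how small the cap can be, and whether a different finite summary of the past could use far fewer states. The answer depends on whether the rates are equal. With equal rates, a round-robin pointer is optimal. With unequal rates, a young source on a good channel eventually overtakes an old source on a poor one. A good scheduler must know when this happens, and we show that this forces it to remember all $M$ ages to within a constant.

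### A. Related Work

*Truncation of AoI MDPs.* Hsu, Modiano, and Duan [3] prove convergence of capped models for broadcast scheduling with random arrivals, using approximating sequences [4]. Zanni, Assaad, and Soleymani [5] bound the truncation error in a single-source sensing model. In the MIMO broadcast model of [6], a finite cap is exact. The closest work is [1], which bounds the per-slot overflow by a multiple of $\exp(-c_0p^MQ/M)$ once $Q$ is exponentially large in $M$. We are not aware of earlier lower bounds on the cap or on the number of states for this model.

*Scheduling under known parameters.* Serving the oldest source is optimal for symmetric channels [7], [1, Prop. 1]. Cyclic schedules [8] are a low-memory option for heterogeneous channels, and our lower bounds cover them. We relate optimal AoI scheduling to the classical $c\mu$ rule [9], [10]. Approximating a bias function by the cost of a clearing problem is familiar from queueing control [11].

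*Finite-memory decisions.* The study of loss as a function of memory size goes back at least to Hellman and Cover [12]. Our counting step is the distinguishability argument of automata theory [13]. The new part is a way to store and recover $M$ numbers through transmission outcomes alone.

### B. Our Contributions

- For every fixed vector of unequal constant rates, we show that the optimal excess AoI with $N$ states is $\exp(-\Theta(N^{1/M}))$. For fixed $M$, the $\Theta((\log T)^M)$ states of [1] are therefore order-optimal among schedulers with polynomially sublinear regret and number of plans.

- For the same rate vectors, we find the exact exponent of the loss caused by capping. This gives the sharp cap threshold of [1, Alg. 4] for fixed $M$.

- We improve the bound on bias increments in [1] from $O(p^{-M}M^2\sqrt Q)$ to $12M/p^2$. Both the sufficient cap and the regret of that algorithm become polynomial in $M$ and $1/p$.

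- For known constant rates and fixed $p<P$, we show that the cap needed to rule out starvation is $\Theta(M)$.

Section II gives the model and Section III the structural lemmas. Sections IV and V treat capped and finite-state schedulers, and Section VI concludes. Proofs are in the appendices.

## II. System Model

### A. AoI Dynamics and Regret

We use the coupled model of [1]. In slot $t$ the scheduler selects a source $I_t\in[M]$, where $M\ge2$. It then observes whether the transmission succeeds, which happens independently with probability $\mu_{I_t}(t)$. Ages start at $A_i(1)=1$. A delivered source has age one in the next slot, and every other age increases by one.

Write $c(s)=\sum_i s_i$. The regret $R(T)\ge0$ is $\mathbb E\sum_{t\le T}c(A(t))$ minus the smallest value of this expectation over causal policies that know all service rates.

### B. Channel Assumptions

The rates are fixed in advance and lie in $[p,P]$, where $0<p<P<1$. They satisfy $\sum_{t<T}\|\mu(t+1)-\mu(t)\|_\infty\le V_T$.

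Our lower bounds use constant rates $\mu(t)=\nu$, which meet every variation budget. We call $\nu$ *heterogeneous* if its entries are not all equal, and write $\nu_*=\min_i\nu_i$.

### C. Problem Formulation

For $Q\ge2$, the capped state is $(\min\{A_i(t),Q\})_i\in[Q]^M$. A failure moves $s$ to $f(s)$, where $f(s)_i=\min\{s_i+1,Q\}$. A success of source $j$ moves it to $r_j(s)$, which is $f(s)$ with coordinate $j$ set to one.

For constant rates $\nu$, the capped MDP is unichain. Hence there are an average cost $\lambda$ and a bias $h$ satisfying [14, Ch. 8]
$$\lambda+h(s)=c(s)+h(f(s))-\max_j\nu_jD_j(s),\qquad D_j(s):=h(f(s))-h(r_j(s)).\tag{1}$$
The *selector for $\nu$* chooses the smallest maximizing $j$. The *capped planner* knows the constant rates and always uses their selector.

The *optimistic scheduler* is [1, Alg. 4], with $Q$ left free and all other parameters unchanged. It restarts every $L=\min\{T,\lceil M^{1/3}(T/V_T)^{2/3}\rceil\}$ slots and begins a new episode whenever a channel's sample count doubles. Each episode uses the selector for an optimistic estimate in $[p,P]^M$.

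Our lower bounds cover much larger classes. A scheduler may know the rates, the clock, and an unlimited random seed independent of the channels. At the start of any slot it may *plan*, that is, use the entire history to choose a controller that acts until the next plan. Let $J$ be the number of plans, including the first.

- In a **$Q$-capped scheduler**, the controller's action is a function of the slot number, the capped state, and the ordering of the sources by true age, with ties broken by index.
- In an **$N$-state scheduler**, the controller has a state in $[N]$. For each slot it has an action map $[N]\to[M]$ and an update map $[N]\times\{0,1\}\to[N]$ that reads the transmission outcome.

The optimistic scheduler is both $Q$-capped and $Q^M$-state. It makes $J=O(M(1+\log L)T/L)$ plans [1, App. D]. For a horizon-independent scheduler that plans only once, the *excess AoI* is $\limsup_{T\to\infty}R(T)/T$.

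### D. Notations

Logarithms are natural. The vector $s^{i\to a}$ is $s$ with coordinate $i$ replaced by $a$, and $e_i$ is a unit vector. We write
$$W:=\frac{12M}{p^2},\qquad \Delta_Q(T):=\sum_{t\le T}\sum_i\mathbb E(A_i(t)-Q)^+ .$$
In statements about a fixed $\nu$, constants may depend on $\nu$ and hence on $M$.

## III. Structure of the Optimal Selector

The first lemma bounds the cost of one extra unit of age, uniformly in the state and the cap.

**Lemma 1 (Cap-free bias increment).** *For all $Q\ge2$, $\nu\in[p,P]^M$, and $s,s+e_i\in[Q]^M$,*
$$1\le h(s+e_i)-h(s)\le W .$$

Within $M/p$ slots on average, the selector returns to a recently delivered source. At that moment every reset benefit $D_i$ is small. Concavity of $h$ turns this into a bound on the largest increment in terms of half of itself. See Appendix A.1.

For the lower bounds we need to know which actions are costly. Call $\nu_iA_i(t)$ the *index* of source $i$.

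**Lemma 2 (Index errors cause regret).** *Fix constant rates $\nu$. There are constants $G,C>0$ with the following property. Call slot $t$ an* error *if*
$$\nu_{I_t}A_{I_t}(t)<\max_i\nu_iA_i(t)-G .$$
*Then every scheduler makes at most $2R(T)+C\sqrt T$ errors in expectation.*

The proof shows that the uncapped bias differs by a bounded amount from the optimal weighted completion time of $M$ jobs. It is essential that $G$ does not grow with the ages. See Appendix A.2.

## IV. Schedulers with Capped Ages

### A. Lower Bound

Overflow does not by itself imply regret, because the oracle also suffers long runs of failures. We need two sufficiently likely histories that look the same after capping and require different actions.

**Theorem 1 (Cap lower bound).** *Fix a heterogeneous $\nu$ and $\varepsilon>0$. For all sufficiently large $Q$ and all $T$, every $Q$-capped scheduler satisfies*
$$R(T)+\mathbb EJ\ge T(1-\nu_*)^{(1+\varepsilon)Q}-C\sqrt T .$$

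The construction keeps the slowest sources undelivered until they pass the cap. Deliveries of the other sources are timed so that nearly all failures occur on the slowest channels, and so that a faster source overtakes soon after the cap is reached. See Appendix B.1.

### B. Upper Bound

By Lemma 1, the selector only serves sources whose age is at least a fixed fraction of the largest capped age. A source can therefore grow very old only if almost all transmissions fail.

**Lemma 3 (Overflow).** *Suppose that in every slot the scheduler uses the selector for some vector in $[p,P]^M$. If $Q\ge96M^2/p^4$, then*
$$\Delta_Q(T)\le16p^{-1}MT\,e^{-pQ/16}.$$
*For fixed $M$ and $p$, also $\Delta_Q(T)\le T(1-p)^{Q-o(Q)}$ as $Q\to\infty$, uniformly in $T$ and the rate sequence.*

**Theorem 2 (Cap upper bound).** *Under constant rates, the capped planner has $R(T)\le MWQ+\Delta_Q(T)$. Under drifting rates with $1\le V_T\le T/M$ and $Q\ge M$, the optimistic scheduler has*
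$$R(T)\le Cp^{-2}M^{7/3}Q\log(MT)\,V_T^{1/3}T^{2/3}+\Delta_Q(T),$$
*where $C$ is a numerical constant. For $Q=\lceil96M^2p^{-4}+16p^{-1}\log T\rceil$, the last term is at most $16M/p$.*

See Appendices B.2 and B.3. The lower and upper bounds have the same exponent, which gives two exact results.

**Corollary 1 (Truncation exponent).** *For fixed heterogeneous $\nu$, the infimum of the excess AoI over $Q$-capped schedulers that plan once is $(1-\nu_*)^{Q+o(Q)}$. The capped planner attains this exponent.*

**Corollary 2 (Sharp cap threshold).** *Fix $M,p,P$, and let $V_T=\Theta(T^\alpha)$ with $0<\alpha<1$. Run the optimistic scheduler with*
$$Q=\left\lceil\frac{\xi\log T}{\log(1/(1-p))}\right\rceil$$
*for a constant $\xi>0$. If $\xi>(1-\alpha)/3$, its regret is $\widetilde O(V_T^{1/3}T^{2/3})$. If $\xi<(1-\alpha)/3$, its worst-case regret is $T^{1-\xi+o(1)}$, which is polynomially larger.*

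See Appendix B.4.

### C. Dependence on the Number of Sources

When the rates are known and constant, the starvation threshold is linear in $M$.

**Proposition 1 (Starvation threshold).**

*(a) If $2\le Q\le M$, the capped planner for $\nu=(P,\ldots,P,p)$ never selects source $M$ from slot $Q$ onward. Its regret is $\Omega(T^2)$.*

*(b) Let $n=\lceil48M/p^2\rceil$ and $Q\ge2n+1$. For every $\nu\in[p,P]^M$, the capped planner has $\Delta_Q(T)\le2nMT\,2^{-\lfloor(Q-1)/n\rfloor}$.*

Part (a) solves (1) explicitly. Part (b) uses the fact that the planning rates are the true rates, so it does not cover the optimistic scheduler. See Appendix B.5.

## V. Finite-State Schedulers

### A. Lower Bound

Capping is only one way to obtain a finite model. A controller could instead store age differences, coarse ages, or randomized counters. The next theorem covers all such choices.

**Theorem 3 (State lower bound).** *For every heterogeneous $\nu$ there is a constant $C$ such that, for all $N$ and $T$, every $N$-state scheduler satisfies*
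$$R(T)+\mathbb EJ\ge T\exp(-CN^{1/M})-C\sqrt T .$$

The proof uses the scheduler as a storage device. A string of $O(n)$ outcomes writes $M$ numbers from $[n]$ into the ages. A further $O(n)$ outcomes make an error-free scheduler reveal these numbers through the slots in which it switches sources. If $N<n^M$, some string of length $O(n)$ must therefore cause an error or a plan. See Appendix C.1.

### B. Upper Bound

The capped planner with $Q=\lfloor N^{1/M}\rfloor$ matches Theorem 3 up to the constant in the exponent.

**Corollary 3 (State complexity).** *Fix constant rates $\nu$ and $0<\beta<1$.*

*(a) If all rates are equal, an $M$-state scheduler with one plan has zero regret.*

*(b) Otherwise, the infimum of the excess AoI over $N$-state schedulers that plan once is $\exp(-\Theta(N^{1/M}))$ as $N\to\infty$. Moreover, $\Theta((\log T)^M)$ states are necessary and sufficient for $R(T)+\mathbb EJ=O(T^{1-\beta})$.*

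Thus an arbitrarily small fixed difference in one rate raises the requirement from $M$ states to order $(\log T)^M$. The result limits the size of an explicit finite model. It is not a running-time bound for algorithms that represent states implicitly. See Appendix C.2.

## VI. Conclusion

For a fixed number of sources, the cap in [1] can be lowered to the threshold of Corollary 2, and a smaller leading constant loses the regret guarantee. Other finite-state controllers save at most a constant factor in the number of states, unless they replan $T^{1-o(1)}$ times. The exponential dependence of the cap on $M$ is unnecessary.

One gap remains. Our starvation bound is linear in $M$ for known rates but quadratic for the learning algorithm, and we do not know whether the quadratic term is needed.

## Appendix A. Structural Proofs

We use the synchronous coupling of [1, Lem. 5]. Let $s(t)$ follow the selector from $s(0)=s$. Let $x(t)$ start at $x$ and use the same actions and outcomes. The Bellman relation is an equality along $s(t)$ and an inequality along $x(t)$. Hence, for a bounded stopping time $\tau$,
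$$h(x)-h(s)\le\mathbb E\Big[\sum_{t<\tau}\big(c(x(t))-c(s(t))\big)+h(x(\tau))-h(s(\tau))\Big].\tag{2}$$
Capped trajectories coincide from time $Q$ onward, so for them (2) holds at every almost surely finite stopping time.

### A.1 Proof of Lemma 1

**Step 1: Monotonicity and concavity.** If $x\le s$, the coupling preserves this order. Then (2) with $\tau=Q$ gives $h(s)-h(x)\ge c(s)-c(x)$, which proves the lower bound.

Next, add the two instances of (2) with $x=s\pm e_i$ and $\tau=Q$. Since $a\mapsto\min\{a+t,Q\}$ is concave, we obtain $h(s+e_i)+h(s-e_i)\le2h(s)$. Thus $h$ is concave in each coordinate.

**Step 2: Reach a state with small reset benefits.** Let $w$ be the largest increment of $h$, attained between $s$ and $x=s+e_i$. Put $u=\lceil4M/p^2\rceil$. Let $\tau=u+\sigma$ be the first time at which the selector chooses a source that was delivered in one of the slots $u,\ldots,\tau-1$.

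These $\sigma$ slots contain at most $M$ deliveries, so $\mathbb E\sigma\le M/p$. At $z=s(\tau)$, the selected source $j$ has $z_j\le\sigma$. Therefore $D_j(z)\le w\sigma$, and optimality of $j$ gives $D_i(z)\le w\sigma/p$.

**Step 3: Bound the remaining increment.** Put $y=s(\tau+1)$, and suppose $x(\tau+1)\ne y$. Then $i$ has not been delivered, so $j\ne i$. Also $x(\tau+1)=y+e_i$ and $y_i-1\ge u$.

For either outcome of slot $\tau$, we have $y\le f(z)$ and $y^{i\to1}\ge r_i(z)^{j\to1}$. Hence
$$h(y)-h(y^{i\to1})\le D_i(z)+w\sigma\le2w\sigma/p .$$
Concavity gives $h(y+e_i)-h(y)\le2w\sigma/(pu)$. Applying (2) at time $\tau+1$ yields
$$w\le u+\frac Mp+1+\frac{2wM}{p^2u}\le\frac{6M}{p^2}+\frac w2 .$$
Thus $w\le W$. ∎

### A.2 Proof of Lemma 2

**Step 1: Remove the cap.** Normalize each capped bias by $h(\mathbf 1)=0$. Lemma 1 gives $0\le h\le Wc$, and (1) at $\mathbf 1$ bounds $\lambda$ uniformly in $Q$. A diagonal subsequence as $Q\to\infty$ therefore gives a solution of (1) on $\{1,2,\ldots\}^M$ with $f(s)=s+\mathbf 1$. This solution is monotone, with $\lambda\ge0$ and $0\le h\le Wc$. We use it for the rest of the proof.

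**Step 2: Compare with a clearing problem.** For $z\ge0$, define the Lipschitz function
$$\Phi(z)=\sum_i\frac{z_i}{\nu_i}+\sum_{i<k}\min\Big\{\frac{z_i}{\nu_k},\frac{z_k}{\nu_i}\Big\}.$$
Direct subtraction gives
$$\nu_j\big[\Phi(z)-\Phi(z^{j\to0})\big]=\sum_i\min\Big\{z_i,\frac{\nu_jz_j}{\nu_i}\Big\}=c(z)-\sum_i\frac{(\nu_iz_i-\nu_jz_j)^+}{\nu_i}.\tag{3}$$
We claim that $h-\Phi$ is bounded.

For the upper bound, serve the sources in nonincreasing order of $\nu_is_i$, each until it succeeds. Let $C_i$ be the completion time of source $i$, and let $\tau=\max_iC_i$. Then $\sum_is_i\mathbb EC_i=\Phi(s)$, and the age of $i$ at time $t$ is at most $s_i\mathbb I\{t<C_i\}+t$. Sum the Bellman inequality up to $\tau$. This is justified by dominated convergence, because $\tau$ is a sum of geometric variables and $h\le Wc$. We obtain
$$h(s)\le\Phi(s)+M\,\mathbb E\tau^2+WM\,\mathbb E\tau=\Phi(s)+O(1).$$

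For the lower bound, use the coupling with $x=\mathbf 1$, and put $z(t)=s(t)-x(t)$. A delivery of $j$ sets $z_j$ to zero, and nothing else changes $z$. By (2), monotonicity, and (3),
$$h(s)\ge\sum_{t<n}\mathbb E\,c(z(t))\ge\Phi(s-\mathbf 1)-\mathbb E\,\Phi(z(n)).$$
The first inequality implies $\mathbb E\,c(z(n))\to0$, so $\mathbb E\,\Phi(z(n))\to0$. Thus $h(s)\ge\Phi(s)-O(1)$.

**Step 3: Charge each error.** Since $r_j(s)=s^{j\to0}+\mathbf 1$, Step 2 gives $D_j(s)=\Phi(s)-\Phi(s^{j\to0})+O(1)$. The last sum in (3) vanishes for a source of largest index. Therefore
$$g_j(s):=\max_i\nu_iD_i(s)-\nu_jD_j(s)\ge\max_i\nu_is_i-\nu_js_j-O(1).$$
Choose $G$ so that every error has $g_j\ge1$. Summing (1) under any scheduler gives
$$\mathbb E\sum_{t\le T}c(A(t))=T\lambda-\mathbb E\,h(A(T+1))+\mathbb E\sum_{t\le T}g_{I_t}(A(t)).$$
The policy that always has $g_{I_t}=0$ costs at most $T\lambda$, and hence so does the oracle. It follows that the expected number of errors is at most $R(T)+W\,\mathbb E\,c(A(T+1))$.

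On every path, the total cost is at least $\sum_iA_i(T)^2/2\ge c(A(T))^2/(2M)$. Consequently,
$$\mathbb E\,c(A(T+1))\le M+\sqrt{2M(T\lambda+R(T))}.$$
The expected number of errors is thus at most $2R(T)+C\sqrt T$. ∎

### A.3 Two Facts Used in Both Lower Bounds

Call a source *slow* if its rate is $\nu_*$, and *fast* otherwise. Let $m\in[M-1]$ be the number of fast sources, and put $\kappa=\min_i\min\{\nu_i,1-\nu_i\}$.

Fix a window of $\ell$ slots, the seed, and the history before the window. The run inside the window is then determined by its outcomes, written $1$ for success and $0$ for failure. Call the run *clean* if it contains no error and no plan.

**Fact 1.** Suppose that for every window, seed, and earlier history, the run is unclean with conditional probability at least $\pi_0$. Then
$$R(T)+\mathbb EJ\ge\frac{T\pi_0}{2\ell}-C\sqrt T.\tag{4}$$
This follows by summing over $\lfloor T/\ell\rfloor$ disjoint windows and applying Lemma 2.

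**Fact 2.** After $M$ consecutive error-free successes, all ages are at most $b_0:=M+\lceil(M+G)/\nu_*\rceil$.

Indeed, if source $i$ is not delivered in these slots, some other source is delivered twice. That source has index at most $M$ at its second selection, so $\nu_iA_i\le M+G$ in that slot.

## Appendix B. Capped-Scheduler Proofs

### B.1 Proof of Theorem 1

Take $\varepsilon<1$. Implicit constants below may depend on $\nu$ and $\varepsilon$.

**Step 1: Choose the delivery times.** Label the fast sources so that $\nu_1\ge\cdots\ge\nu_m$, and put $\rho_j=\nu_j/(\nu_j-\nu_*)>1$. Choose $0<\theta_1<\cdots<\theta_m<\varepsilon$ such that:

- $\theta_1\rho_1^k=1+\varepsilon$ for some integer $k\ge1$;
- $\theta_m<\min_j\rho_j\theta_j$;
- the numbers $\theta_j\rho_j^l$, for $j\le m$ and $l\ge0$, are pairwise distinct.

To do so, first take $k$ large. Then choose the other $\theta_j$ close to $\theta_1$, avoiding countably many values. Define
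$$t_{j,0}=\lfloor\theta_jQ\rfloor,\qquad t_{j,l+1}=\lceil\rho_jt_{j,l}+\sqrt Q\rceil .$$
Only boundedly many of these times are used, and they satisfy $t_{j,l}=\theta_j\rho_j^lQ+O(\sqrt Q)$.

Let $\omega$ be the string of length $t_{1,k}-1$ whose ones are at the positions $t_{j,l}<t_{1,k}$. Fix an integer $B>b_0+(2G+1)/\nu_*$. Consider the strings
$$1^{M+(M!-u)B}\;0^{uB}\;\omega,\qquad u=0,1,\ldots,M!,$$
which have a common length $\ell=O(Q)$.

**Step 2: Describe a run while it is clean.** Number the slots of $\omega$ by $t=1,2,\ldots$. By Fact 2, a source not yet delivered during $\omega$ has age in $[t+uB,\,t+uB+b_0]$. A fast source $j$ last delivered at $t_{j,l}$ has index
$$\nu_*t+(\nu_j-\nu_*)(t-\rho_jt_{j,l}).\tag{5}$$
For large $Q$, we show by induction that the success at $t_{j,l}$ goes to source $j$, after relabeling fast sources of equal rate.

At $t_{j,0}$, the undelivered sources of rate $\nu_j$ lead all other sources in index by $\Omega(Q)$. For previously delivered sources, this follows from (5) and the second condition on $\theta$. One of the leaders is therefore selected, and we label it $j$.

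At $t_{j,l}$ with $l\ge1$, source $j$ leads the slow sources by $\Omega(\sqrt Q)$. Every other fast source trails them by $\Omega(Q)$, by (5) and the third condition. Hence $j$ is selected.

By (5), only $O(\sqrt Q)$ slots after $t_{m,0}$ allow a fast source to be selected without error. In all the other slots after $t_{m,0}$, a slow source is selected and the prescribed outcome is a failure. Every clean initial segment of these runs thus has probability at least
$$\pi_0=\kappa^{\varepsilon Q+O(\sqrt Q)}(1-\nu_*)^{(1+\varepsilon)Q}.$$

**Step 3: Some run is unclean.** Suppose all $M!+1$ runs are clean. Put $t^\circ=\rho_1t_{1,k-1}$, which exceeds $Q$ for large $Q$. No success occurs between $t^\circ$ and the end of $\omega$. Hence two runs $u<u'$ have the same age ordering throughout this interval.

In both runs the slow sources are the oldest and are above the cap. The fast sources have the same set of distinct ages in both. The capped states therefore agree, the label 1 denotes the same source, and the controller takes the same actions on this interval.

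In run $u$, the index of source 1 minus the largest slow index is
$$(\nu_1-\nu_*)(t-t^\circ)-\nu_*(uB+\zeta_u),\qquad 0\le\zeta_u\le b_0 .$$
This first exceeds $G$ at a slot $t=t^\circ+O(1)$ of the interval, where it is at most $G+1$. The other fast sources trail by $\Omega(Q)$, so run $u$ must select source 1. In run $u'$, the same difference at that slot is at most $G+1-\nu_*(B-b_0)<-G$. Selecting source 1 is then an error, a contradiction.

Some run is therefore unclean, and the outcomes preceding its first error or plan have probability at least $\pi_0$. For large $Q$ we have $\pi_0/(2\ell)\ge(1-\nu_*)^{(1+C'\varepsilon)Q}$, where $C'$ depends only on $\nu$. Apply (4) and rescale $\varepsilon$. ∎

### B.2 Proof of Lemma 3

**Step 1: Selected sources are old.** For every planning vector, Lemma 1 gives
$$\min\{A_i,Q-1\}\le D_i\le WA_i .$$
The selected source $j$ has $D_j\ge pD_i$ for every $i$. Therefore
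$$A_j\ge\frac pW\min\{A_i,Q-1\}\qquad\text{for all }i.\tag{6}$$

**Step 2: Count deliveries.** Fix $0<\varepsilon\le1/2$ and an integer $a\ge Q$. Put $n=a-\lceil\varepsilon Q\rceil+1$, so that $n\ge a-\varepsilon Q$.

If $A_i(t)>a$, source $i$ had age at least $\varepsilon Q$ in each of the preceding $n$ slots. By (6), deliveries of any one source in those slots are at least $p\varepsilon Q/W$ slots apart. Since $n\ge p\varepsilon Q/W$, those slots contain at most $xn$ deliveries in total, where
$$x=\frac{2MW}{p\varepsilon Q}.$$

The number of deliveries in $n$ fixed slots stochastically dominates $\operatorname{Bin}(n,p)$. Suppose $x<p$, and let $d$ be the relative entropy of $\operatorname{Bernoulli}(x)$ with respect to $\operatorname{Bernoulli}(p)$. Chernoff's bound gives $\Pr\{A_i(t)>a\}\le e^{-(a-\varepsilon Q)d}$. Summing over $a\ge Q$, $i$, and $t$ gives
$$\Delta_Q(T)\le\frac{MT\,e^{-(1-\varepsilon)Qd}}{1-e^{-d}} .$$

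**Step 3: Choose $\varepsilon$.** For $\varepsilon=1/2$ and $Q\ge96M^2/p^4$, we have $x\le p/2$ and $d\ge p/8$. This proves the first bound. For $\varepsilon=Q^{-1/2}$ and $Q\to\infty$, we have $x\to0$ and $d\to\log(1/(1-p))$. This proves the second. ∎

### B.3 Proof of Theorem 2

Let $H_Q$ be the supremum over $\nu\in[p,P]^M$ of the span of $h$. Lemma 1 gives $H_Q\le MWQ$.

Under constant rates, summing (1) shows that the planner's expected capped cost is at most $T\lambda$, because $h$ is smallest at $\mathbf 1$. It also shows that every policy has expected capped cost at least $T\lambda-H_Q$. True cost equals capped cost plus overflow, so the first claim follows.

For the second claim we use Proposition 2 of [1] and the capped comparison in [1, App. D.1]. Together they state that, for $Q\ge M$ and confidence parameter $\delta$, the optimistic scheduler satisfies
$$R(T)\le CH_Q\left[T\sqrt{\frac{M\log(MT/\delta)}L}+LV_T+M(1+\log L)\frac TL\right]+MQT\delta+\Delta_Q(T).$$
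The algorithm uses $\delta=T^{-3}$. When $1\le V_T\le T/M$, the bracket is $O((MV_T)^{1/3}T^{2/3}\log(MT))$. Substituting $H_Q\le12M^2Q/p^2$ proves the bound. Lemma 3 gives the final assertion. ∎

### B.4 Proofs of Corollaries 1 and 2

For Corollary 1, divide the bounds of Theorems 1 and 2 by $T$ and let $T\to\infty$. Apply Lemma 3 with $p=\nu_*$.

For Corollary 2, Theorem 2 and Lemma 3 give
$$R(T)\le\widetilde O\big(T^{(2+\alpha)/3}\big)+T^{1-\xi+o(1)},$$
which proves both upper bounds. For the lower bound, apply Theorem 1 to $\nu=(P,\ldots,P,p)$. Here $J=\widetilde O(T^{(1+2\alpha)/3})$. If $\xi<(1-\alpha)/3$, both $J$ and $\sqrt T$ are polynomially smaller than $T^{1-\xi}$. Hence $R(T)\ge T^{1-\xi-o(1)}$. ∎

### B.5 Proof of Proposition 1

**Step 1: Solve the MDP for a small cap.** Let $Z$ be the set of capped states whose coordinates below $Q$ are pairwise distinct. It is closed under all transitions, and the process lies in $Z$ from slot $Q$ onward. Put
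$$h^\circ(s)=-\tfrac12\sum_i(Q-s_i)(Q-s_i+1).$$
Then $c(s)+h^\circ(f(s))-h^\circ(s)=MQ$. The corresponding reset benefit of source $j$ is at most $Q(Q-1)/2$, with equality if $s_j\ge Q-1$.

In $Z$, at most $Q-2\le M-2$ sources have $s_j\le Q-2$. Some source of rate $P$ therefore attains equality. So $h^\circ$ solves (1) on $Z$ with $\lambda=MQ-PQ(Q-1)/2$, and source $M$ is never a maximizer.

**Step 2: Identify this solution with the planner's.** Both solutions have the same $\lambda$, namely the optimal average cost. Subtract their equations at a maximizer $s$ of $h-h^\circ$ on $Z$, using an action optimal for $h^\circ$. Since failure has positive probability, $f(s)$ is also a maximizer. Iterating shows that $(Q,\ldots,Q)$ is a maximizer, and by symmetry it is a minimizer.

Thus $h-h^\circ$ is constant on $Z$, and the planner never selects source $M$ there. The oracle's cost is $O(T)$ by Appendix A.2, so (a) follows.

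**Step 3: Bound the waiting time for a large cap.** Let $s_i\ge2$, and use the coupling with $x=s^{i\to1}$. While $i$ is undelivered and $t<n$, the cost difference is
$$c(s(t))-c(x(t))=\min\{s_i-1,Q-1-t\}\ge(s_i-1)/2 .$$
By (2) and Lemma 1,
$$\frac{n(s_i-1)}2\Pr\{i\text{ is undelivered for }n\text{ slots}\}\le h(s)-h(x)\le W(s_i-1).$$
Since $n\ge4W$, this probability is at most $1/2$. The Markov property gives $\Pr\{A_i(t)>a\}\le2^{-\lfloor(a-1)/n\rfloor}$. Summing over $a\ge Q$, $i$, and $t$ proves (b). ∎

## Appendix C. Finite-State Scheduler Proofs

### C.1 Proof of Theorem 3

Use the setting of Appendix A.3. Let $\eta>0$ be the smallest value of $\nu_j-\nu_*$ over fast sources. Fix an integer $b>2(G+M)/\nu_*$, and put
$$n=\lfloor N^{1/M}\rfloor+1,\qquad w=b_0+M+Mbn,\qquad\Lambda=\left\lceil\frac{2w+G+1}{\min\{\eta,\nu_*\}}\right\rceil .$$
For each message $y\in[n]^M$ we define a run. Steps 1–4 describe it as long as it remains clean.

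**Step 1: Write the message.** Let $z(v)$ be the string of length $bn$ whose only one is at position $bv$. Supply the outcomes
$$1^M\;0^\Lambda\;\underbrace{1^m\,z(y_1)\cdots z(y_{M-m})}_{\text{phase 1}}\;0^\Lambda\;\underbrace{z(y_{M-m+1})\cdots z(y_M)}_{\text{phase 2}} .$$
The length is $O(n)$ and does not depend on $y$.

Within a phase, call a source *waiting* until it is delivered in that phase. By Fact 2, waiting sources in phase 1 have ages in $[\Lambda,\Lambda+2w]$, and all other sources have ages at most $w$. The choice of $\Lambda$ gives
$$(\nu_*+\eta)\Lambda>\nu_*(\Lambda+2w)+G,\qquad\nu_*\Lambda>w+G.\tag{7}$$
So the scheduler selects a waiting fast source if one exists, and otherwise a waiting slow source if one exists.

Phase 1 therefore delivers all fast sources, and then each slow source once, at the times encoded by $y_1,\ldots,y_{M-m}$. All ages are then at most $w$, so the same bounds hold in phase 2. That phase delivers each fast source once, at the times encoded by the rest of $y$.

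**Step 2: Define the reading procedure.** Reading consists of $M-m$ passes. Within a pass, answer each fast selection with a success and each slow selection with a failure, with one exception. Once every fast source has been selected twice since the first slow selection of the pass, answer the next slow selection with a success and end the pass.

Let $a(t)$ be the largest age of a slow source. The slow ages written in phase 1 differ pairwise by at least $b>G/\nu_*$. They exceed the age of any source delivered during reading by at least $\Lambda$. Each pass therefore ends by delivering the oldest slow source. In pass $l$, the value $a(t)\ge\Lambda$ is thus the age of the source delivered in $z(y_l)$.

Two properties hold during reading.

(i) *Any $M$ consecutive slots contain a slow selection.* Otherwise some fast source is delivered and then selected again with age at most $M$. By (7), this is an error.

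(ii) *If a fast source $j$ is selected at time $t$, after the first slow selection of the current pass, then*
$$|\nu_jA_j(t)-\nu_*a(t)|\le G+M.\tag{8}$$
One direction holds because slot $t$ is not an error. For the other, (i) gives a failed slow selection at some $t'\in[t-M,t-1]$ in the same pass. That slot is not an error, so $\nu_jA_j(t')\le\nu_*a(t')+G$. Now use $A_j(t)\le A_j(t')+M$ and $a(t)\ge a(t')$.

**Step 3: Bound the reading time.** Start at any slot of a pass in which the largest slow age is $a$. If a fast source $j$ is not selected in the next $v$ slots, its index is at least $(\nu_*+\eta)v$. Once $v>(a+G)/\eta$, this exceeds every slow index by more than $G$. No slow source can then be selected before $j$, so by (i), $j$ is selected within $M$ further slots.

A pass that starts with largest slow age $a$ therefore lasts $O(a)$ slots. There are fewer than $M$ passes, and initially $a=O(n)$. Writing and reading together fit in a window of length $\ell\le C_1n$, with $C_1$ depending only on $\nu$.

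**Step 4: Decode the message.** We show that the actions taken during reading determine $y$.

In pass $l$, consider the second selection of a fast source after the first slow selection. Its age is known from the earlier actions of that pass. Hence (8) determines $a(t)$ to within $(G+M)/\nu_*<b/2$. The possible delivery times in $z(y_l)$ are $b$ apart, so $y_l$ is determined exactly.

In particular, $a(t)$ is determined exactly throughout pass 1. By (7), the first selection of that pass is slow. So (8) also applies to the first selection of each fast source during reading, and determines its age to within less than $b/2$. This identifies its delivery time in phase 2. The remaining coordinates of $y$ follow.

**Step 5: Count the states.** Suppose all $n^M>N$ runs are clean. They all use the same controller and finish writing in the same slot. Two different messages therefore leave it in the same state. The reading outcomes depend only on the reading actions, so both runs take the same actions during reading. This contradicts Step 4.

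Thus some string of at most $\ell$ outcomes leads to an error or a plan. It has conditional probability at least $\kappa^\ell$. Apply (4) with $\pi_0=\kappa^\ell$ and $\ell\le2C_1N^{1/M}$. ∎

### C.2 Proof of Corollary 3

For (a), use a cyclic pointer that advances after each success. It always selects an oldest source. By [1, Prop. 1], this minimizes cumulative AoI for every fixed outcome sequence. With equal rates the outcome distribution does not depend on the actions, so the regret is zero.

For (b), dividing the bound of Theorem 3 by $T$ gives the lower bound on excess AoI. Corollary 1 with $Q=\lfloor N^{1/M}\rfloor$ gives the upper bound.

If $R(T)+\mathbb EJ=O(T^{1-\beta})$, Theorem 3 implies
$$CN^{1/M}\ge\min\{\beta,1/2\}\log T-O(1),$$
so $N=\Omega((\log T)^M)$. Conversely, by Theorem 2 and Lemma 3, the capped planner with a suitable $Q=O(\log T)$ plans once and has regret $O(\log T)$. ∎
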